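# On the Uniqueness Threshold for Logit Equilibria of Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks in which every edge plays a two-person game from a fixed bounded set $\Gamma$. Players may have arbitrary private preferences over their strategies, and the stakes at each player sum to at most $\beta$. Let $\beta_c(\Gamma)$ be the value up to which all such networks have a unique logit equilibrium. We show that this uniqueness threshold is also a computational threshold. For every $\Gamma$ and every fixed $\beta<\beta_c$, a distributed algorithm approximates the equilibrium to exponential accuracy in polynomial time. For every $\beta>\beta_c$, finding an approximate logit equilibrium is PPAD-complete, even for constant accuracy and bounded degree, provided that $\Gamma$ is nondegenerate and is neither a set of potential games nor supermodular. For nondegenerate $\Gamma$, the threshold is infinite exactly when the games are zero-sum, up to terms that depend on one player's strategy only.

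## 1 Introduction

Von Neumann's minmax theorem gives two-person zero-sum games two virtues: an essentially unique prediction, and an efficient way to compute it. Daskalakis and Papadimitriou [9] showed that efficient computation survives when zero-sum games are played along the edges of an arbitrary network (see also [6]). They asked which other edge games are computationally well behaved, and whether equilibria can be approximated when players have few strategies. In this paper we show that, for players with logit noise and for a very broad class of edge games, *the two virtues are lost at the same point.*

*Noisy Interactions.* In a logit equilibrium [17], each player chooses a strategy with probability proportional to the exponential of its expected payoff. Equivalently, she best responds after observing a private random shock to her payoffs. Fix a set $\Gamma$ of edge games, and suppose that the stakes on the edges at any one player sum to at most $\beta$. When $\beta$ is small the noise dominates, and the equilibrium is unique and easy to find. As $\beta$ grows, logit equilibria approach Nash equilibria. Let $\beta_c$ be the point at which some network first acquires a second equilibrium.

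Take rock-paper-scissors, for example. It is zero-sum, and $\beta_c=\infty$. Now pay both players a small amount $c>0$ whenever they tie. A monotonicity argument gives uniqueness, and an algorithm, as long as $\beta<2/c$. Just beyond $2/c$, two neighbors who both dislike scissors can lean together towards rock or towards paper. This looks like a harmless ambiguity. Does it make the problem any harder? For other games, uniqueness persists long after the monotonicity and contraction arguments have failed. Is there still an algorithm?

Our main result (Theorem 2) answers both questions. *Below $\beta_c$, the logit equilibrium can be approximated in polynomial time, for every bounded $\Gamma$. Above $\beta_c$, the problem is PPAD-complete, for every nondegenerate $\Gamma$ that is neither potential nor supermodular.* Nondegeneracy is a rank condition that generic games satisfy. The two excluded classes are true exceptions, since they admit approximation schemes at every $\beta$. Moreover, among nondegenerate sets, the zero-sum ones are precisely those with no transition.

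The proof needs no formula for $\beta_c$. For the lower bound, we examine a minimal network at the moment when uniqueness is about to fail. We show that it responds to a small incentive $h$ by moving a distance proportional to $h^{1/k}$, for some odd $k\ge3$. It is therefore an amplifier of unbounded gain, and copies of it, joined by very weak links, can simulate a circuit. For the upper bound, we argue that if one player had a very large influence on another, a weak feedback loop between them would destroy uniqueness. Hence all influences are bounded below the threshold, and this makes gradient descent efficient.

We prove the lower bound in Section 2 and give the algorithm in Section 3. In Section 4 we characterize the zero-sum case and work out examples.

*Related work.* Our model is the computational transition for the hard-core model, where approximate counting is easy below the uniqueness threshold (Weitz [21]) and NP-hard above it (Sly [19]). Here the problem is total, the players share no common energy function, and the methods are different.

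For logit equilibria, uniqueness and convergence are known in zero-sum networks [4, 16], and under monotonicity or spectral conditions [15, 18, 20]. These are sufficient conditions, and for a given game monotonicity and contraction can fail arbitrarily far below $\beta_c$ (Example 2). Cai and Daskalakis [7] proved that Nash equilibria are PPAD-complete when edges are strictly competitive, or mix zero-sum and coordination games. Their idea of combining interactions so that the influence in one direction cancels is used in our wires. Such reductions, like those in [10], choose their own edge games, whereas we must work with a given game at stakes barely above its threshold.

The closest result in spirit is that of Hajiaghayi and Mahdavi [14]. They classify network Cournot competition by demand degree and market size, obtaining algorithms from monotonicity and hardness from amplifying chains. Finally, Ghosh, Goldberg and Hollender [12] show that finding the Nash equilibrium of a bimatrix game promised to have only one is hard under cryptographic assumptions. Our algorithm relies on uniqueness throughout a class of networks, and not only in the input.

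*Definitions.* Fix $m\ge2$. Throughout, $\Gamma$ is a nonempty bounded set of $m\times m$ bimatrix games with rational entries. We assume that it is closed under the exchange of players $(A,B)\mapsto(B^{\mathrm T},A^{\mathrm T})$, and identify a single game with its closure.

A *$\Gamma$-network* is a loopless multigraph on $n$ players. Each player $u$ has a *bonus* vector $b_u\in\mathbb R^m$. Each edge $(u,v)$ carries a game $(A,B)\in\Gamma$ and a *stake* $w\ge0$, and pays $w\,x_u^{\mathrm T}Ax_v$ to $u$ and $w\,x_u^{\mathrm T}Bx_v$ to $v$. The *load* is the largest total stake incident to a player.

Let $M$ be the $mn\times mn$ matrix to which each edge contributes $wA$ in block $(u,v)$ and $wB^{\mathrm T}$ in block $(v,u)$. At a mixed profile $x$, the payoffs of the pure strategies are $b+Mx$. Let $\sigma(z)_{u,i}=e^{z_{u,i}}/\sum_je^{z_{u,j}}$. A profile $x$ is a *(logit) equilibrium* if $x=\sigma(b+Mx)$. It is an *$\epsilon$-equilibrium* if $\|x-\sigma(b+Mx)\|_\infty\le\epsilon$. The *uniqueness threshold* is

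$$\beta_c=\sup\{\beta:\text{every }\Gamma\text{-network of load at most }\beta\text{ has exactly one equilibrium}\}.$$

Let $\Pi$ be the orthogonal projection onto the vectors whose entries sum to zero. Replacing each $(A,B)$ by $(\Pi A\Pi,\Pi B\Pi)$ changes a player's payoff vector by a constant vector, which the bonus absorbs, and by a multiple of the all-ones vector, which $\sigma$ ignores. So we assume that *all matrices have zero row and column sums.*

A *switch* is a vector $\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_i,\mathbf 1_j$ are distinct unit vectors of $\mathbb R^m$. After the normalization above, we call $\Gamma$

- *zero-sum* if $A=-B$ in all its games, and *potential* if $A=B$ in all its games;
- *supermodular* if, for some linear order on $[m]$, we have $e^{\mathrm T}Af\ge0$ for all its games and all upward switches $e,f$;
- *nondegenerate* if no two rows agree in all its matrices $A$, no two columns agree in all of them, and, when $m\ge3$, the columns of these matrices together span at least two dimensions.

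For instance, $\Gamma$ is nondegenerate as soon as one of its matrices has the largest possible rank, $m-1$.

We reduce from Pure-Circuit. An instance is a set of nodes, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject only to the following constraints. A NOT gate negates its input if that input is Boolean. A NOR gate outputs 1 if both inputs are 0, and outputs 0 if some input is 1. A PURIFY gate has one input and two outputs; at least one output is Boolean, and both equal the input if it is Boolean.

**Proposition 1** [10, Corollary 2.3]. *Pure-Circuit is PPAD-complete, even when each node is the input of exactly one gate.*

## 2 Main Result

**Theorem 2.** *For every $\Gamma$ we have $\beta_c>0$, and the following hold.*

1. *For every fixed $\beta<\beta_c$, a profile within distance $\epsilon$ of the equilibrium of a $\Gamma$-network of load at most $\beta$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*
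2. *Suppose that $\Gamma$ is nondegenerate, not potential and not supermodular. For every $\beta>\beta_c$ there are constants $\epsilon>0$ and $d$ such that finding an $\epsilon$-equilibrium of a $\Gamma$-network of load at most $\beta$ and degree at most $d$ is PPAD-complete.*
3. *If $\Gamma$ is nondegenerate, then $\beta_c=\infty$ if and only if $\Gamma$ is zero-sum.*

**Proof of Theorem 2:** Parts 1 and 3 are proved in Sections 3 and 4. Here we describe $\beta_c$ by determinants and prove Part 2. Membership in PPAD is standard, as $x\mapsto\sigma(b+Mx)$ is Lipschitz and can be evaluated efficiently to any precision [11].

For $y\in\mathbb R^m_{\ge0}$, write $|y|=\sum_iy_i$ and

$$D(y)=\operatorname{diag}(y)-yy^{\mathrm T}/|y|,\qquad D(0)=0.$$

This matrix is positive semidefinite and continuous in $y$, and $D(ty)=tD(y)$. For $y=(y_u)_u$, let $D(y)$ be the block diagonal matrix with blocks $D(y_u)$, and put

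$$\varphi(y)=\det\big(I-MD(y)\big).$$

The derivative of $\sigma$ at $z$ is $D(\sigma(z))$. Let $\beta_0$ be the infimum of the loads of networks in which $\varphi(x)=0$ for some profile $x$, not necessarily fully mixed. The norm of $M$ is at most a constant times the load, so $\beta_0>0$.

**Lemma 1.** *For every $\beta>\beta_0$ there are a network of load less than $\beta$ and a profile $x^*$, with support $S\subseteq[n]\times[m]$, such that:*

*(a) $\varphi(x^*)=0$, and $\varphi(tx)>0$ for all profiles $x$ and all $t\in[0,1)$;*

*(b) if a profile $x$ has support $S$ and $\varphi(x)=0$, then $\frac{d}{dt}\varphi(tx)<0$ at $t=1$. In particular, 1 is an algebraically simple eigenvalue of $MD(x)$.*

**Proof of Lemma 1:** Start with a network of load less than $\beta$ in which $\varphi$ vanishes at some profile. Let $Y$ be the compact set of all $y\ge0$ with $|y_u|\le1$ for every $u$. Multiply the stakes by the least positive factor for which $\varphi$ has a zero in $Y$. Then $\varphi(ty)>0$ for $y\in Y$ and $t<1$, and so $\varphi\ge0$ on $Y$.

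Choose a zero $y^*\in Y$ whose support $S$ is minimal. No block $y_u^*$ has exactly one nonzero entry, since such a block has $D(y^*_u)=0$ and could be replaced by 0. Delete the players with $y^*_u=0$, and multiply the stake of each remaining edge $(u,v)$ by $\sqrt{|y_u^*||y_v^*|}$. The new determinant at $y$ equals the old one at $(|y_u^*|\,y_u)_u$. Hence (a) holds for the new network, with $x_u^*=y_u^*/|y_u^*|$. Also, $\varphi(y)>0$ whenever $y\in Y$ has support properly contained in $S$.

For (b) we use the following identity, valid for a nonzero block $y$ and $s\ge0$:

$$D(y+s\mathbf 1_i)=D(y)+\frac{s|y|}{|y|+s}\Big(\mathbf 1_i-\frac y{|y|}\Big)\Big(\mathbf 1_i-\frac y{|y|}\Big)^{\mathrm T}.$$

Fix $(u,i)\in S$, and let $y\ne0$ be $x_u$ with its $i$-th entry set to zero. As this entry $s$ varies, $D$ changes by a multiple of a fixed matrix of rank one. So $\varphi$ is an affine function of $s|y|/(|y|+s)$. It is positive at $s=0$ and zero at $s=x_{u,i}$, and therefore $\partial_{u,i}\varphi(x)<0$. The derivative in (b) equals $\sum_{(u,i)\in S}x_{u,i}\,\partial_{u,i}\varphi(x)$, which is negative. ■

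**Lemma 2.** *We have $\beta_c=\beta_0$. In a network of load less than $\beta_c$, we have $\varphi(x)>0$ at every profile, and $z\mapsto z-b-M\sigma(z)$ is a diffeomorphism of $\mathbb R^{mn}$.*

**Proof of Lemma 2:** The zeros of this map correspond bijectively to equilibria. The map differs from the identity by a bounded function, so it is proper and has degree 1.

If the load is less than $\beta_0$, then scaling the stakes up from zero shows that $\varphi(x)>0$ at every profile. The map is then a proper local diffeomorphism, and hence a diffeomorphism by Hadamard's theorem. So $\beta_c\ge\beta_0$.

If $\beta>\beta_0$, slightly increase the stakes in Lemma 1. By (b) we obtain a network of load less than $\beta$ with $\varphi(x^*)<0$, and so $\varphi(x)<0$ at some fully mixed $x$. With $b=\log x-Mx$, the map has a zero of index $-1$, so it has another zero. Hence $\beta_c\le\beta_0$. ■

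We call the network of Lemma 1 a *core*. For now we allow strategies to be forbidden, meaning that $\sigma$ gives them probability zero and normalizes over the others. We remove this device at the end. In the core, forbid the strategies outside $S$, choose $z^*$ with $\sigma(z^*)=x^*$, and let

$$F(z)=z-z^*-M\big(\sigma(z)-x^*\big).$$

Let $\rho$ and $\ell$ be right and left eigenvectors of $MD(x^*)$ for the simple eigenvalue 1, scaled so that $\ell^{\mathrm T}\rho=1$. Put $r=D(x^*)\rho$, so that $\ell^{\mathrm T}Mr=1$. The next lemma describes the response of the core to a small external incentive $F(z)$.

**Lemma 3.** *There are an odd integer $k\ge3$ and a real $\mu\ne0$ such that, writing $s=\ell^{\mathrm T}(z-z^*)$, as $F(z)\to0$ we have*

$$\mu s^k=\ell^{\mathrm T}F(z)+o(\|F(z)\|),\qquad \sigma(z)-x^*=s\,r+O(\|F(z)\|^{2/k}).\tag{1}$$

**Proof of Lemma 3:** We begin with a Lyapunov–Schmidt reduction (see [13]). Let $z^\circ$ be any zero of $F$. If $F'(z^\circ)$ is invertible, then $z^\circ$ is isolated. Otherwise, by Lemma 1(b), $F'(z^\circ)$ has a simple eigenvalue 0, with eigenvectors $\rho^\circ,\ell^\circ$ normalized as above. By the analytic implicit function theorem, the equations

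$$F(z)=\psi\rho^\circ,\qquad(\ell^\circ)^{\mathrm T}(z-z^\circ)=s$$

have a locally unique analytic solution $(z(s),\psi(s))$. It satisfies $z'(0)=\rho^\circ$ and $\psi(0)=\psi'(0)=0$. Near $z^\circ$, the zero set of $F$ is a smooth arc if $\psi\equiv0$, and a single point otherwise. Being compact, the zero set is thus a finite disjoint union of points and smooth circles.

We claim that it is $\{z^*\}$. Let $Z$ be the component containing $z^*$. Let $U$ be a bounded open neighborhood of $Z$ that retracts onto $Z$ and whose closure contains no other zeros. Let $3\delta>0$ be the minimum of $\|F\|$ on $\partial U$.

Define $F_t$ like $F$, with $tM$ in place of $M$. For $0\le t<1$ it is a diffeomorphism, by Lemma 1(a) and Hadamard's theorem. Choose such a $t$ with $\sup\|F_t-F\|<\delta$. Then $V=\{z:\|F_t(z)\|<2\delta\}$ is contractible, contains every zero of $F$, and misses $\partial U$. So $V\subseteq U$, and $Z$ is the whole zero set. Moreover, $Z$ is a retract of $V$, so it is not a circle. This proves the claim.

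Now take $z^\circ=z^*$. We have $\psi(s)=\mu s^k+O(s^{k+1})$ for some $k\ge2$ and $\mu\ne0$. Since $F$ is proper and has one zero, $F(z)\to0$ implies $z\to z^*$. The vector $w=z-z(s)$ lies in $\ell^\perp$, and

$$F(z)=\psi(s)\rho+F'(z^*)w+o(\|w\|).$$

As $F'(z^*)$ maps $\ell^\perp$ bijectively onto itself, we get $|s|^k+\|w\|=O(\|F(z)\|)$. Applying $\ell^{\mathrm T}$ gives the first estimate in (1). The second follows from $z=z^*+s\rho+O(s^2+\|w\|)$.

Finally, $F$ is onto, as it has degree 1. Taking $F(z)=\pm h\rho$ with $h\to0$ shows that $\mu s^k$ takes both signs. So $k$ is odd. ■

Next we need to connect cores so that influence flows in one direction only. We use a simple fact.

$(\ast)$ *If $p,q\in\mathbb R^m$ are nonconstant, then some switch is orthogonal to neither of them.*

Indeed, let $p_i\ne p_j$. If $q_i\ne q_j$ we are done. Otherwise some $q_l$ differs from $q_i=q_j$, and $p_l$ differs from one of $p_i,p_j$.

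**Definition 1 (Walks).** *A* walk *of length $L\ge1$ consists of switches $e_0,\dots,e_L$ and games $(A_t,B_t)\in\Gamma$, for $t\in[L]$. It is* closed *if $e_L=e_0$. Its* weight *is*

$$(a,\bar a)=\Big(\prod_te_{t-1}^{\mathrm T}A_te_t,\ \prod_te_{t-1}^{\mathrm T}B_te_t\Big).$$

Concatenation multiplies weights coordinatewise, and reversal exchanges the two coordinates. Part (a) of the next lemma is an analogue of Kolmogorov's cycle criterion for reversible Markov chains.

**Lemma 4.** *Let $\Gamma$ be nondegenerate, and let $e_0$ be a switch.*

*(a) Let $\varsigma\in\{1,-1\}$. If $a=\varsigma^L\bar a$ for every closed walk at $e_0$ of length $L\in\{4,5\}$, then $A=\varsigma B$ for every game in $\Gamma$.*

*(b) If $a\ge0$ for every closed walk at $e_0$, then $\Gamma$ is supermodular.*

**Proof of Lemma 4:** By nondegeneracy and $(\ast)$, any two switches are joined by a walk of length 2 with $a\ne0$. For each switch $e$, fix such walks from $e_0$ to $e$ and from $e$ to $e_0$. Call their weights $(\alpha_e,\bar\alpha_e)$ and $(\gamma_e,\bar\gamma_e)$.

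(a) Compute all weights with $\varsigma B$ in place of $B$, so that the hypothesis reads $a=\bar a$. Then $\alpha_e\gamma_e=\bar\alpha_e\bar\gamma_e$, and we may set $\lambda_e=\alpha_e/\bar\alpha_e=\bar\gamma_e/\gamma_e\ne0$. The closed walk that goes to $e$, steps to $f$ and returns gives

$$\lambda_e\,e^{\mathrm T}Af=\varsigma\lambda_f\,e^{\mathrm T}Bf\qquad\text{for all switches }e,f\text{ and all }(A,B)\in\Gamma.\tag{2}$$

Let $p_i$ be the list of all the numbers $(Af)_i$, and $p_i'$ the corresponding list of the numbers $\varsigma\lambda_f(Bf)_i$. Write $\lambda_{ij}$ for $\lambda_{\mathbf 1_i-\mathbf 1_j}$. Then (2) says that $p_i'-p_j'=\lambda_{ij}(p_i-p_j)$.

The points $p_i$ are distinct, so $\lambda_{ij}=\lambda_{ji}$. When $m\ge3$ they are not all collinear. Summing the last equation around a noncollinear triangle shows that $\lambda$ takes the same value on its three sides. If $p_i,p_j,p_l$ are collinear, a point $p_o$ off their line gives $\lambda_{ij}=\lambda_{io}=\lambda_{il}$. So $\lambda$ is constant, and (2) yields $A=\varsigma B$.

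(b) The hypothesis implies that $\alpha_e$ and $\gamma_e$ have the same sign $\chi_e$, and that $\chi_e\chi_f\,e^{\mathrm T}Af\ge0$ always. For each $e$, some $e^{\mathrm T}Af$ is nonzero, so $\chi_{-e}=-\chi_e$. Thus the switches with $\chi_e=1$ form a tournament on $[m]$.

Suppose that three of them satisfy $e+e'+e''=0$. Choose a game and a switch $f$ with $\chi_f=1$ and $e^{\mathrm T}Af>0$. Then $(e+e'+e'')^{\mathrm T}Af>0$, which is absurd. So the tournament is a linear order, and it witnesses supermodularity. ■

**Lemma 5.** *Under the hypotheses of Part 2, for every switch $e_0$, every vector of $\mathbb R^2$ is a nonnegative combination of weights of closed walks at $e_0$.*

**Proof of Lemma 5:** These combinations form a convex cone $C$ that is closed under coordinatewise products and under exchange of coordinates. By Lemma 4(a), it contains some $(a,\bar a)$ with $a\ne\bar a$. If $\bar a=-a$, then $|a|(a,\bar a)+(a^2,\bar a^2)$ has exactly one nonzero coordinate. So we may assume that $|a|>|\bar a|$.

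The normalized even powers of this vector tend to $(1,0)$. By Lemma 4(b), $C$ also contains a vector with a negative first coordinate. Hence the closure of $C$ contains $(\pm1,0)$ and $(0,\pm1)$. A dense convex subset of the plane is the whole plane. ■

The following problem is the one that coupled cores will solve.

**Lemma 6.** *For every odd $k\ge3$ there is a $\gamma>0$ such that it is PPAD-hard to solve, with error at most $\gamma$ in each equation, systems of the form*

$$y_i^k=h_i+\sum_{j\ne i}\tau_{ij}y_j.\tag{3}$$

*Here all coefficients lie in $\{0,\pm\frac12,\pm1\}$, and each row and column of $\tau$ has at most two nonzero entries.*

**Proof of Lemma 6:** Take an instance from Proposition 1. For each node $w$, introduce variables $y_{w,1},\dots,y_{w,q}$, where $q\ge2$, and write $\xi_w=y_{w,q}$. The equations are $y_{w,1}^k=L_w$ and $y_{w,t+1}^k=y_{w,t}$. Here $L_w=-\xi_u$ for a NOT gate with input $u$, and $L_w=-\xi_u-\xi_v-1$ for a NOR gate with inputs $u,v$. For the two outputs of a PURIFY gate with input $u$, we use $\xi_u+\frac12$ and $\xi_u-\frac12$.

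If $\gamma\le1$, the largest absolute value $Y$ in an approximate solution satisfies $Y^k\le2Y+2$. So $Y\le2$ and $|L_w|\le5$. Choose $q$ such that $0.4^{1/k^q}>0.95$ and $5^{1/k^q}<1.05$. By uniform continuity, for small $\gamma$ each $\xi_w$ is within $0.05$ of the real root $L_w^{1/k^q}$.

Thus $|\xi_w|\le1.1$ always. Also, $L_w\ge0.4$ implies $\xi_w\ge0.9$, and $L_w\le-0.4$ implies $\xi_w\le-0.9$. Reading $\xi_w\ge0.9$ as 1, $\xi_w\le-0.9$ as 0, and anything else as $\bot$ therefore satisfies every gate. ■

*The network.* Fix $\beta>\beta_c$ and a core of load less than $\beta$. Since $\ell^{\mathrm T}Mr=1$, there are core players $u,v$ and a game $(A,B)\in\Gamma$ with $\ell_u^{\mathrm T}Ar_v\ne0$. By $(\ast)$, some switch $e_0$ has

$$\nu:=(\ell_u^{\mathrm T}Ae_0)(e_0^{\mathrm T}Ar_v)\ne0.$$

Take a system (3), with the exponent $k$ of Lemma 3, and a small parameter $\eta>0$. For each variable $y_i$ we create a copy $H_i$ of the core, with its stakes multiplied by $1+\theta_i\eta^{k-1}$. The constants $\theta_i$ are chosen below.

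A *wire* from $H_j$ to $H_i$ is specified by a closed walk $e_0,\dots,e_L$ and a strength $\omega>0$. It is a path of new players $0,\dots,L$, where player $t$ may use only the two strategies in $e_t$. Its edges are as follows, with the row player named first:

- player $u$ of $H_i$ and player 0 play $(A,B)$ with stake $\omega\eta^{(k-1)/2}$;
- players $t-1$ and $t$ play $(A_t,B_t)$ with stake $\kappa$;
- player $L$ and player $v$ of $H_j$ play $(A,B)$ with stake $\omega\eta^{(k-1)/2}$.

Let $N$ be the tridiagonal matrix with zero diagonal, $N_{t-1,t}=e_{t-1}^{\mathrm T}A_te_t$ and $N_{t,t-1}=e_{t-1}^{\mathrm T}B_te_t$. We fix $0<\kappa<\beta/3$ so small that $\kappa\|N\|_\infty\le1$ for all walks. Put $G=(4I-\kappa N)^{-1}$. By Cramer's rule, $(G_{0L},G_{L0})$ is the weight of the walk times the positive number $\kappa^L/\det(4I-\kappa N)$.

So, by Lemma 5, for each possible nonzero coefficient $\tau$ we can fix a finite family of wires with

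$$\sum\omega^2G_{0L}=\mu\tau/\nu,\qquad\sum\omega^2G_{L0}=0.\tag{4}$$

Whenever $\tau_{ij}\ne0$, we install the family for $\tau_{ij}$ from $H_j$ to $H_i$.

In the *reference profile*, each $H_i$ plays $x^*$ and each wire player mixes evenly. We choose the bonuses so that, at this profile, the payoff vector of $H_i$ is $z^*+\eta^k\mu h_i\rho$ and that of each wire player is 0. The degree of the network is bounded, and its load is less than $\beta$ for small $\eta$. All estimates below are for $\eta\to0$. They are uniform over the systems (3), because only finitely many local configurations occur.

*Its approximate equilibria.* Let $x$ be any $\epsilon$-equilibrium, where $\epsilon=\eta^{k+1}$. Let $x^*+d^i$ be the profile of $H_i$, let $z^i$ be its payoff vector, and put $\Delta=\max_i\|d^i\|$.

On a wire from $H_j$ to $H_i$, player $t$ deviates from the reference profile by $\xi_te_t+O(\epsilon)$, where

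$$\xi_t=\tfrac12\tanh\big(\tfrac12(\kappa N\xi+p)_t\big)+O(\epsilon).$$

Here $p$ vanishes except for

$$p_0=\omega\eta^{(k-1)/2}(d_u^i)^{\mathrm T}Be_0,\qquad p_L=\omega\eta^{(k-1)/2}e_0^{\mathrm T}Ad_v^j.$$

Since $\kappa\|N\|_\infty\le1$, we get first $\|\xi\|=O(\|p\|+\epsilon)$, and then

$$\xi=Gp+O(\|p\|^3+\epsilon).\tag{5}$$

Up to $O(\epsilon)$, the wire adds $\omega\eta^{(k-1)/2}\xi_0Ae_0$ to $z_u^i$ and $\omega\eta^{(k-1)/2}\xi_LB^{\mathrm T}e_0$ to $z_v^j$. Write $W^i$ for the sum of these contributions at $H_i$. Since $\sigma(z^i)=x^*+d^i+O(\epsilon)$, we have

$$F(z^i)=\theta_i\eta^{k-1}Md^i+\eta^k\mu h_i\rho+W^i+O(\epsilon).\tag{6}$$

By (5), the right side is $O(\eta^{k-1}\Delta+\eta^k)$. This tends to zero, so Lemma 3 applies and gives $\Delta^k=O(\eta^{k-1}\Delta+\eta^k)$. Therefore $\Delta=O(\eta)$ and $\|F(z^i)\|=O(\eta^k)$. In particular, no approximate equilibrium lies far from the reference profile.

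Put $y_i=\ell^{\mathrm T}(z^i-z^*)/\eta$. By (1), we have $y_i=O(1)$ and

$$d^i=\eta y_ir+O(\eta^2),\qquad\mu y_i^k=\eta^{-k}\ell^{\mathrm T}F(z^i)+o(1).\tag{7}$$

By (5) and (7), a wire from $H_j$ to $H_i$ contributes the following, up to $o(1)$, to $\eta^{-k}\ell^{\mathrm T}W^i$ and $\eta^{-k}\ell^{\mathrm T}W^j$ respectively:

$$\omega^2(\ell_u^{\mathrm T}Ae_0)\big[G_{00}(r_u^{\mathrm T}Be_0)\,y_i+G_{0L}(e_0^{\mathrm T}Ar_v)\,y_j\big],$$

$$\omega^2(e_0^{\mathrm T}B\ell_v)\big[G_{L0}(r_u^{\mathrm T}Be_0)\,y_i+G_{LL}(e_0^{\mathrm T}Ar_v)\,y_j\big].$$

Summing over all wires and using (4), we obtain

$$\eta^{-k}\ell^{\mathrm T}W^i=\zeta_iy_i+\mu\sum_j\tau_{ij}y_j+o(1),$$

where the constant $\zeta_i$ depends only on the wires at $H_i$. We choose $\theta_i=-\zeta_i$. Since $\ell^{\mathrm T}Mr=\ell^{\mathrm T}\rho=1$, equations (6) and (7) give

$$y_i^k=h_i+\sum_j\tau_{ij}y_j+o(1).$$

By (7), the same holds for the numbers $r^{\mathrm T}d^i/(\eta\|r\|_2^2)$, which are fixed affine functions of $x$. Fix a constant $\eta$ for which their error is at most $\gamma/2$. Sufficiently good rational approximations of these functions then solve (3) within $\gamma$.

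It remains to remove the forbidden strategies and the irrational data. Give each forbidden strategy a large negative bonus instead, and round all stakes and bonuses to rationals. As there are finitely many local configurations, constant precision suffices to keep the load below $\beta$ and to change each logit response by at most $\epsilon/2$ at every profile. Every $\epsilon/2$-equilibrium of the resulting $\Gamma$-network is an $\epsilon$-equilibrium of the network analyzed above. By Lemma 6, this proves Part 2. ■

## 3 Distributed Computation

We now turn to loads below the threshold. In this section $\Gamma$ is any bounded set, no strategy is forbidden, and implied constants depend only on $\Gamma$ and $\beta$. Let $F(z)=z-b-M\sigma(z)$, with Jacobian $J(z)=I-MD(\sigma(z))$.

**Definition 2 (Residual Descent).** *Each player $u$ keeps an estimate $z_u$ of her payoff vector, initially $b_u$. In each round she plays $x_u=\sigma(z_u)$, computes her error $F_u=z_u-b_u-(Mx)_u$, and sends $M_{uv}^{\mathrm T}F_u$ to each neighbor $v$. She then updates, with step size $\gamma$,*

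$$z_u\leftarrow z_u-\gamma\Big(F_u-D(x_u)\sum_vM_{vu}^{\mathrm T}F_v\Big).$$

This is gradient descent on $\frac12\|F\|_2^2$, a method studied for min-max problems in [1]. Each player needs to know only her own payoffs. What we must show is that uniqueness alone makes it fast.

**Theorem 3.** *Let $\beta<\beta_c$. On every $\Gamma$-network with $n$ players and load at most $\beta$, residual descent with a suitable step size $\gamma=\Theta(n^{-1/2})$ is within distance $\epsilon$ of the equilibrium after $O(n^{5/2}\log(n/\epsilon))$ rounds.*

**Proof.** Our plan is to bound $J^{-1}$ by applying Lemma 2 to modifications of the network. This parallels the derivation of influence bounds from zero-free regions for spin systems [2, 8]. Here we have only real perturbations, and they must be built from the games in $\Gamma$. The first step uses 2-lifts [5].

**Lemma 7.** *Allow negative stakes, and measure the load by their absolute values. If the load is less than $\beta_c$, then $\det(I-MD(x))>0$ at every profile.*

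**Proof of Lemma 7:** Write $M=M_+-M_-$ according to the signs of the stakes. Make two copies of each player $u$, both playing $x_u$. Let each positive edge join like copies, and let each negative edge join unlike copies with stake $|w|$. This is a $\Gamma$-network of the same load, and its determinant is

$$\det\big(I-(M_++M_-)D(x)\big)\cdot\det\big(I-MD(x)\big).$$

By Lemma 2, the product and its first factor are both positive. ■

The second tool is *cloning*. Replace each player $u$ by copies $a$, each with a factor $\kappa_a\in[0,1]$ and a mixed strategy $x_a$. Replace each edge of stake $w$ by edges of stake $\kappa_a\kappa_{a'}w$ between all copies $a,a'$ of its two endpoints. The load grows by a factor of at most $\max_u\sum_a\kappa_a$, where the sum is over the copies of $u$. The new matrix is $P^{\mathrm T}MP$, where $P$ has block $\kappa_aI$ in position $(u,a)$. Since $\det(I-XY)=\det(I-YX)$, the new determinant is

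$$\det(I-M\tilde D),\qquad\text{where }\tilde D_u=\sum_a\kappa_a^2D(x_a).\tag{8}$$

A copy that mixes evenly over the two strategies of a switch $e$ has $D(x_a)=ee^{\mathrm T}/4$.

**Lemma 8.** *In every network of load at most $\beta<\beta_c$, at every profile $x$, all entries of $(I-MD(x))^{-1}$ are $O(1)$.*

**Proof of Lemma 8:** Write $D=D(x)$ and $R=(I-MD)^{-1}M$. Then

$$(I-MD)^{-1}=I+RD,\qquad R=M+MDR=M+MDM+MDRDM.$$

Let $\Lambda$ be the largest absolute value of an entry of $R$. It suffices to show that $\Lambda=O(1)$, so we may assume that $\Lambda$ exceeds a large constant.

A *port* is a switch placed in the block of one player. We have $D=\sum_ec_e\,ee^{\mathrm T}$, with one port $e$ for each player $u$ and pair $\{i,j\}$, and $c_e=x_{u,i}x_{u,j}\le\frac14$. Put $K_{ef}=e^{\mathrm T}Rf$. Then

$$MDRDM=\sum_{e,f}c_ec_fK_{ef}\,(Me)(f^{\mathrm T}M).$$

The rows and columns of $M$ have $\ell_1$-norm $O(1)$. So there are ports $e,f$ with $Me\ne0$, $f^{\mathrm T}M\ne0$ and $c_ec_f|K_{ef}|=\Omega(\Lambda)$. Since $|K_{ef}|\le4\Lambda$, it follows that

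$$c_e,c_f=\Omega(1),\qquad|K_{ef}|=\Omega(\Lambda).$$

*We first bound the existing feedback.* Fix $\delta\in(0,\frac12)$ with $\beta(1+m^2\sqrt\delta)<\beta_c$. Let $\delta_0=\delta\min(c_e,c_f)/2=\Omega(1)$, and let $|s|,|t|\le\delta_0$.

Clone the one or two players that own $e$ and $f$. Each keeps a main copy, with her original strategy and factor $\sqrt{1-\delta}$. For each of her ports $g$ she also gets an evenly mixing copy, whose factor is given by

$$\kappa_g^2/4=\delta c_g+s\,[g=e]+t\,[g=f].$$

Then $0\le\kappa_g^2\le2\delta$, so the load stays below $\beta_c$. In (8) we have $\tilde D=D+s\,ee^{\mathrm T}+t\,ff^{\mathrm T}$. Dividing the resulting positive determinant by $\det(I-MD)$ gives

$$(1-sK_{ee})(1-tK_{ff})-st\,K_{ef}K_{fe}>0.$$

Taking $t=0$, then $s=0$, and then $s=\delta_0$, $t=\pm\delta_0$, we find that

$$K_{ee},\ K_{ff},\ K_{ef}K_{fe}=O(1).\tag{9}$$

If $e=f$ we are done. Otherwise $K_{fe}=O(1)$, and the large influence goes in one direction only.

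*We now close the loop.* View $e$ and $f$ as switches. Since $Me\ne0$ and $f^{\mathrm T}M\ne0$, fact $(\ast)$ gives a switch $g$ and games $(A,B),(A',B')\in\Gamma$ with $g^{\mathrm T}Ae\ne0$ and $f^{\mathrm T}A'g\ne0$. We fix such choices in advance for the finitely many pairs of switches, so that both numbers have absolute value $\Omega(1)$.

Return to the original network, and keep all its players with factor 1. Add evenly mixing copies $\hat e,\hat f$ for the two ports, each with a small constant factor $\kappa$. Add one new player $\hat g$, who mixes evenly over $g$. Finally, add an edge $(\hat g,\hat e)$ with game $(A,B)$ and stake $\kappa$, and an edge $(\hat f,\hat g)$ with game $(A',B')$ and stake $\pm\kappa$. The load is at most $\beta(1+2\kappa)+2\kappa$, which is less than $\beta_c$ for small $\kappa$.

The three new blocks of $D$ have rank one. Factor them, take the Schur complement of $I-MD$, and use $M+MDR=R$. This shows that the new determinant is $\det(I-MD)\det(I_3-Q/4)$, where

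$$Q=\begin{pmatrix}\kappa^2K_{ee}&\kappa^2K_{ef}&\kappa\,g^{\mathrm T}Be\\ \kappa^2K_{fe}&\kappa^2K_{ff}&\pm\kappa\,f^{\mathrm T}A'g\\ \kappa\,g^{\mathrm T}Ae&\pm\kappa\,f^{\mathrm T}B'g&0\end{pmatrix}.$$

By (9) and the bound on $K_{fe}$,

$$\det(I_3-Q/4)=\mp\frac{\kappa^4}{64}K_{ef}\,(f^{\mathrm T}A'g)(g^{\mathrm T}Ae)+O(1).$$

By Lemma 7 this is positive for both signs. So $K_{ef}=O(1)$, and hence $\Lambda=O(1)$. ■

We conclude the proof of Theorem 3, using Euclidean norms. We have $\|J\|=O(1)$, and Lemma 8 gives $\|J^{-1}\|=O(n)$. Also, $\|F(z+h)-F(z)-J(z)h\|\le C\|h\|^2$ for a constant $C$.

A round replaces $z$ by $z'=z-\gamma J^{\mathrm T}F$. If $\gamma\|J\|^2\le1$, then $\|F-\gamma JJ^{\mathrm T}F\|^2\le\|F\|^2-\gamma\|J^{\mathrm T}F\|^2$. Hence, for $F\ne0$,

$$\|F(z')\|\le\|F\|-\frac{\gamma\|J^{\mathrm T}F\|^2}{2\|F\|}+C\gamma^2\|J^{\mathrm T}F\|^2.$$

Initially $\|F\|=\|M\sigma(b)\|=O(\sqrt n)$, so we can choose $\gamma=\Theta(n^{-1/2})$ with $4C\gamma\|F\|\le1$. By induction, in every round

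$$\|F(z')\|\le\Big(1-\frac{\gamma}{4\|J^{-1}\|^2}\Big)\|F\|=\big(1-\Omega(n^{-5/2})\big)\|F\|.$$

By Lemmas 2 and 8, the inverse of $F$ is $O(n)$-Lipschitz. So the distance from $\sigma(z)$ to the equilibrium is $O(n\|F(z)\|)$, and the theorem follows. ■

A rounding error $\delta$ in one round changes $\|F\|$ by $O(\delta)$, and such errors accumulate to at most $O(n^{5/2}\delta)$. So polynomially many bits suffice, which proves Part 1 of Theorem 2.

## 4 Locating the Threshold

**Proof of Theorem 2, Part 3:** If $\Gamma$ is zero-sum, then $M$ is skew-symmetric. Hence $\varphi(x)=\det(I-D^{1/2}MD^{1/2})\ge1$, where $D=D(x)$, and Lemma 2 gives $\beta_c=\infty$.

Conversely, suppose that $\beta_c=\infty$. Take a closed walk of length $L\in\{4,5\}$ and weight $(a,\bar a)$, whose individual steps have weights $(a_t,\bar a_t)$. Build a cycle of $L$ players, in which player $t$ mixes evenly over $e_t$ and edge $(t-1,t)$ carries $(A_t,B_t)$ with stake $4w_t$.

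The determinant of this network is $\det(I-N)$. The nonzero entries of $N$ are $N_{t-1,t}=w_ta_t$ and $N_{t,t-1}=w_t\bar a_t$, with indices modulo $L$. By Lemma 7, the determinant is positive for all real $w$. So its homogeneous part of degree $L$ is nonnegative.

For $L=5$, this part is $-(a+\bar a)\prod_tw_t$, which forces $a=-\bar a$. For $L=4$, with $X=w_1w_3$ and $Y=w_2w_4$, it is

$$a_1\bar a_1a_3\bar a_3X^2+a_2\bar a_2a_4\bar a_4Y^2-(a+\bar a)XY.$$

Nonnegativity forces $(a+\bar a)^2\le4a\bar a$, that is, $a=\bar a$. Lemma 4(a), with $\varsigma=-1$, now shows that $\Gamma$ is zero-sum. ■

**Example 1 (Rewarding Ties).** Let $m\ge3$, let $Z$ be a rational matrix with $\Pi Z\Pi\ne0$, and let $c\ne0$ be rational. Consider the game $(Z+cI,\,-Z+cI)$.

At load $\beta$, the symmetric part of $M$ has norm at most $|c|\beta$, and $\|D(x)\|\le\frac12$. So $I-D^{1/2}MD^{1/2}$ is invertible when $\beta<2/|c|$. In the other direction, join two players by two oppositely directed edges of stake $\beta/2$, and let both mix evenly over the same two strategies. The determinant is $1-(c\beta/2)^2$. Hence

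$$\beta_c=2/|c|,$$

whatever the zero-sum part $Z$ may be.

After normalization, $A$ has rank $m-1$ and $A\ne B$. The game is not supermodular either: $e^{\mathrm T}(A+B)f=2c\,e^{\mathrm T}f$ takes both signs on the upward switches of any order. So the problem is polynomial for every fixed $\beta<2/|c|$, and PPAD-complete for every $\beta>2/|c|$.

**Example 2 (Beyond Monotonicity and Contraction).** Let $p,q$ be linearly independent rational vectors, each with strictly increasing entries that sum to zero. Consider the game $(pq^{\mathrm T},-qp^{\mathrm T})$.

Here $M=W\otimes pq^{\mathrm T}$, with $W$ skew-symmetric. Let $C$ be the diagonal matrix of the covariances $q^{\mathrm T}D(x_u)p$, which are nonnegative. Then $\varphi(x)=\det(I-C^{1/2}WC^{1/2})\ge1$. So $\beta_c=\infty$, although the game is not zero-sum. This shows that Part 3 needs a nondegeneracy assumption.

Moreover, $\|(I-C^{1/2}WC^{1/2})^{-1}\|\le1$. Two applications of the identity $(I-XY)^{-1}=I+X(I-YX)^{-1}Y$ then bound $\|(I-MD(x))^{-1}\|$ in terms of the load and $p,q$ alone. Small nondegenerate perturbations of the game therefore have arbitrarily large thresholds. On the other hand, $A$, $B$ and $A+B$ stay bounded away from zero, so contraction and monotonicity fail at a bounded load, already on one edge. Theorem 3 covers the whole range in between.

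## 5 Discussion

The two exceptions in Part 2 cannot be removed unless PPAD is easy, for standard reasons. Consider repeatedly moving to her logit response some player who is more than $\epsilon$ away from it.

If $\Gamma$ is potential, each move raises $\frac12x^{\mathrm T}Mx+b^{\mathrm T}x$ plus the total entropy by $\Omega(\epsilon^2)$, by Pinsker's inequality. Starting from $\sigma(b)$, the total rise is $O(\beta n)$. If $\Gamma$ is supermodular and everyone starts at the lowest strategy, all moves go upward in stochastic dominance, and there are $O(mn/\epsilon)$ of them.

These arguments take time polynomial in $1/\epsilon$, while Theorem 3 takes time polynomial in $\log(1/\epsilon)$. Exact Nash equilibria of network coordination games are CLS-complete [3]. Is $\beta_c$ the point where high-precision computation becomes CLS-complete, for potential sets that are not supermodular? We also leave open the critical load $\beta=\beta_c$, and the complexity of degenerate sets above the threshold.

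Our algorithm raises further questions. It uses messages between neighbors, and its running time grows polynomially with $n$. Do polylogarithmically many rounds suffice below the threshold, so that a player's equilibrium behavior is approximately determined by the nearby part of the network? Do simple learning rules, such as smooth fictitious play, converge all the way up to $\beta_c$? Finally, our proofs locate the transition without evaluating it, and we do not know how hard it is to compute $\beta_c$ from the game.
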